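# Bi-Equivariance Forces ρ-Sets: A Sharp Converse for Group-Operation Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

ReLU networks trained on the operation of a finite group tend to become equivariant in both inputs. Wu et al. (2025) traced this property to *ρ-set circuits*, in which a representation permutes a finite set of vectors. We prove a converse. For every finite group, a bi-equivariant ReLU network with $L$ hidden layers of width $m$ and arbitrary real weights has exactly the logits of a combination of ρ-set circuits with $m^{O(L+\log m)}$ neurons, where each circuit may use one projection vector per input. The bound does not depend on the group, and both terms in the exponent are necessary. We also characterize the cost of bi-equivariance: with one hidden layer, the least width that permits it together with perfect accuracy is polynomially equivalent to the least dimension of a faithful *rational* representation. An approximate converse holds for the bi-equivariant part of every one-hidden-layer network.

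## 1 Introduction

Mechanistic interpretability explains networks one at a time. Even when the same circuit is found in many training runs, another network might produce the same behavior in an unrelated way. To rule this out, one needs a theorem saying that a proposed family of circuits accounts for every small network with that behavior.

Group composition is a natural place to seek such a theorem. Chughtai et al. (2023) explained trained networks through irreducible representations, and Stander et al. (2024) through cosets. Wu et al. (2025) connected these accounts. In about half of their models for $S_5$, the neurons are indexed by pairs of vectors from a small orbit, called a ρ-set. This makes the logit of $z$ on input $(x,y)$ depend only on $x^{-1}zy^{-1}$. They call this property *bi-equivariance*, and their compact proofs of accuracy rest on it.

We ask whether the implication can be reversed. If a small network is bi-equivariant, must small ρ-sets exist, and must their circuits reproduce its logits?

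General symmetry considerations do not settle this. The embeddings are arbitrary lookup tables, and the function does not determine the neurons. Averaging a network over its symmetries multiplies its width by $|G|^2$, which can be exponential in that width. Moreover, the converse fails if ReLU is replaced by a quadratic activation, or if equivariance is required in only one input (Section 6). We show that it holds for ReLU with equivariance in both inputs.

We make four contributions:

- We prove that every bi-equivariant ReLU network equals a combination of ρ-set circuits of size $m^{O(L+\log m)}$ (Section 4.1).
- We prove an approximate version that needs no equivariance assumption (Section 4.3).
- We determine, up to a polynomial, the width that bi-equivariance requires on each finite group (Section 5.1).
- We show that the exponent $L+\log m$ is optimal up to a constant factor, even if the circuits only have to exceed 50% accuracy (Section 5.2).

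## 2 Related work

**Group composition.** The closest work is Wu et al. (2025), who introduce ρ-set circuits and prove that they are bi-equivariant. Their verification follows the framework of Gross et al. (2024). Morwani et al. (2024), Marchetti et al. (2026) and He et al. (2026) explain the appearance of irreps through margin maximization or training dynamics. Their two-layer analyses use polynomial activations, for which small ρ-sets need not exist. Yip et al. (2024) interpret ReLU networks for modular addition as numerical integration around a circle.

**Equivariance.** Elesedy and Zaidi (2021) and Bökman and Kahl (2023) discuss whether an equivariant network can be rewritten with equivariant layers. Agrawal and Ostrowski (2022) and Shahverdi et al. (2026) obtain positive answers from identifiability of the weights. Identifiability is unavailable on one-hot inputs, and Theorem 5.3 shows that here such a rewriting can require superpolynomial growth.

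**Finite linear groups.** In Jordan's theorem, the optimal bound on the index of an abelian normal subgroup of a finite linear group of large degree $d$ is $(d+1)!$ (Collins, 2007). Nikolov and Pyber (2011) give an action on $O(d^2)$ points with abelian kernel. The first bound is too large for our purpose, and the second action can lose the representation we need. Our Theorem 4.3 finds a short orbit of lines inside the representation. Its proof uses the standard reduction to the generalized Fitting subgroup, as in those papers and Green (2020). Our extremal examples are Clifford groups (see Nebe et al., 2001), and their analysis is a quantitative relative of the non-splitting results of Griess (1973).

**Proof techniques.** Counting dimensions over $\mathbb Q$ to bound circuits with arbitrary constants goes back to Shoup and Smolensky (1997). Restricting to a small set of inputs, as in Appendix B, resembles the square-root lower bound of Babai et al. (2003) for simultaneous messages. The submodularity step there is the one behind Harder–Narasimhan filtrations. Appendix D uses the eigenvalue multiplicity argument of Gowers (2008).

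## 3 Preliminaries

### 3.1 Mathematical background: irreps, rational irreps, ρ-sets

Throughout, $G$ is a nontrivial finite group with identity $e$. Logarithms are to base 2 and implied constants are absolute. Expectations, and the norms $\|\cdot\|_1,\|\cdot\|_2$ of functions on $G$, use the uniform probability measure.

**Irreps.** Unless stated otherwise, an irrep $\rho$ is real and orthogonal. Write $d_\rho$ for its dimension, $\chi_\rho$ for its character, and $\mathcal M_\rho$ for the span of its matrix entries. We identify a function $\phi\colon G\to\mathbb R$ with $\sum_g\phi(g)g\in\mathbb RG$. The spaces $\mathcal M_\rho$ are the minimal two-sided ideals of $\mathbb RG$. They give an orthogonal decomposition $\phi=\sum_\rho\phi_\rho$, and $d_\rho\le\dim\mathcal M_\rho\le d_\rho^2$.

**Rational irreps.** Each irrep $\rho$ is a constituent of exactly one irreducible representation over $\mathbb Q$, whose dimension we denote by $n_\rho$. For symmetric groups, $n_\rho=d_\rho$. A nontrivial irrep of $\mathbb Z/p\mathbb Z$, with $p$ an odd prime, has $d_\rho=2$ and $n_\rho=p-1$.

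**ρ-sets.** By a *ρ-set* we mean the orbit $\mathcal B=\rho(G)b$ of a unit vector.

### 3.2 Task description and model architecture

The task is to predict $xy$ from $(x,y)\in G^2$. An *$(L,m)$-network* has hidden layers $h_1,\dots,h_L\in\mathbb R^m$ and logits given by

$$h_1=\operatorname{ReLU}[w_l(x)+w_r(y)],\qquad h_j=\operatorname{ReLU}[A_jh_{j-1}+c_j],\qquad f(\cdot\mid x,y)=Uh_L+w_b.$$

All parameters are arbitrary reals. For $L=1$ this is the architecture of Wu et al.:

$$f(z\mid x,y)=w_b(z)+\sum_{i=1}^m w_u^i(z)\operatorname{ReLU}[w_l^i(x)+w_r^i(y)].$$

The *margin* at $(x,y)$ is $f(xy\mid x,y)-\max_{z\ne xy}f(z\mid x,y)$. The *accuracy* is the fraction of inputs with positive margin. A network is *perfect* if its accuracy is 1.

A network is *bi-equivariant* if $f(z\mid x,y)=\phi(x^{-1}zy^{-1})$ for some function $\phi$, called its *profile*. Equivalently,

$$f(\cdot\mid x,y)=x\phi y\quad\text{in }\mathbb RG.\tag{1}$$

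If only the softmax probabilities are bi-equivariant, subtracting the mean logit gives a bi-equivariant network of the same size.

For a nontrivial irrep $\rho$, a ρ-set $\mathcal B$ and unit vectors $a,a'$, the *ρ-set circuit* is

$$f_{\rho,\mathcal B,a,a'}(z\mid x,y)=-\mathop{\mathbb E}_{b,b'\in\mathcal B}\ b^\top\rho(z)b'\,\operatorname{ReLU}\big[b^\top\rho(x)a-a'^\top\rho(y)b'\big].\tag{2}$$

It has $|\mathcal B|^2$ neurons. Up to scale, the circuit of Wu et al. is the case $a=a'$. We allow $a\ne a'$ because profiles with $a=a'$ are invariant under $g\mapsto g^{-1}$, while general profiles are not.

A *ρ-set model* is a constant plus a linear combination of such circuits, possibly for different irreps. Its *size* is its total number of neurons.

## 4 From bi-equivariance to ρ-sets

### 4.1 The converse

> **Theorem 4.1.** Let $f$ be a bi-equivariant $(L,m)$-network on any finite group $G$, with $m\ge2$. Then $f$ is exactly equal to a ρ-set model of size $m^{O(L+\log m)}$.
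>
> If $f$ is perfect, then $G$ acts faithfully on $m^{O(L+\log m)}$ points. In that case there is also a perfect ρ-set model within this size bound that uses only positive coefficients and circuits with $a=a'$.

### 4.2 Three ingredients

The first ingredient limits the irreps that a network can use. Say that $\rho$ *occurs* if $\phi_\rho\ne0$, and that a rational irrep occurs if one of its constituents does.

**Proposition 4.2** (Appendix B). *For a bi-equivariant $(L,m)$-network:*

1. *The sum of $\dim\mathcal M_\rho$ over the irreps that occur is at most $m+1$.*
2. *The dimensions of the distinct rational irreps that occur sum to at most $20(m+1)^{2L}$.*
3. *If the network is perfect, the irreps that occur have trivial common kernel.*

Part 2 is where the activation matters. A ReLU multiplies its input by 0 or 1, so the logits satisfy many rational linear relations, however irrational the weights are. As a result, a network that uses one irrep pays for all of its Galois conjugates.

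The second ingredient is group-theoretic.

**Theorem 4.3** (Appendix C). *There is an absolute constant $C$ such that every complex representation of a finite group of dimension $d\ge1$ contains a line whose orbit has at most $2^{C\log^2d}$ elements.*

**Corollary 4.4.** *Every ρ-set has at least $n_\rho$ elements. Conversely, with $t=2^{C\log^2d_\rho}$, there is a ρ-set with at most $2n_\rho^2t$ elements that lies in a union of at most $t$ subspaces of dimension at most two.*

*Proof.* The permutation representation on a ρ-set is rational and maps onto $\rho$. It therefore contains the rational irrep of dimension $n_\rho$.

For the converse, apply Theorem 4.3 to $\rho\otimes\mathbb C$. A subgroup $H$ of index at most $t$ acts on a nonzero vector $v_1+iv_2$ by a character $\lambda$, of order $o$ say. Multiplying by $i$ if necessary, assume $v_1\ne0$. The orbit of $v_1$ lies in at most $t$ translates of $\operatorname{span}(v_1,v_2)$. It has at most $to$ elements, since $\ker\lambda$ fixes $v_1$.

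A primitive $o$-th root of unity is an eigenvalue of some $\rho(h)$, hence of a rational $n_\rho\times n_\rho$ matrix. Its degree over $\mathbb Q$ is Euler's totient of $o$, which is at least $\sqrt{o/2}$. Thus $o\le2n_\rho^2$. ∎

The third ingredient says that any ρ-set suffices.

**Lemma 4.5** (Appendix A). *Let $\rho$ be nontrivial and let $\mathcal B$ be a ρ-set. Every $\xi\in\mathcal M_\rho$ is the profile of a combination of at most $\dim\mathcal M_\rho$ circuits on $\mathcal B$, with coefficients of absolute sum at most $2d_\rho^4\|\xi\|_1$. The profile $\chi_\rho$ is a positive combination of at most $\dim\mathcal M_\rho$ circuits with $a=a'$.*

*Proof of Theorem 4.1.* By Proposition 4.2, each irrep that occurs has $d_\rho\le m+1$ and $n_\rho\le20(m+1)^{2L}$. Corollary 4.4 gives it a ρ-set with at most

$$s=800(m+1)^{4L}\,2^{C\log^2(m+1)}$$

elements. Apply Lemma 4.5 to each nontrivial component $\phi_\rho$; the trivial component is a constant. This uses at most $m+1$ circuits in total, so at most $(m+1)s^2$ neurons.

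If $f$ is perfect, these irreps have trivial common kernel. Each ρ-set spans its irrep, so $G$ acts faithfully on their disjoint union. The sum of their characters is maximized only at $e$, and the last sentence of Lemma 4.5 realizes this profile. ∎

### 4.3 Approximate bi-equivariance

Trained networks are only approximately bi-equivariant. For an arbitrary $(1,m)$-network, define

$$\bar f(z\mid x,y)=\mathop{\mathbb E}_{g,h}f(gzh\mid gx,yh),\qquad R=\sum_{i=1}^m\|w_u^i\|_2\sqrt{\|w_l^i\|_1\|w_r^i\|_1}.$$

The function $\bar f$ is the orthogonal projection of $f$ onto the bi-equivariant functions. If $f$ is uniformly within $\delta$ of such a function, then $\|f-\bar f\|_\infty\le2\delta$.

**Theorem 4.6** (Appendix D). *For every $(1,m)$-network and $0<\varepsilon\le1/2$, there is a ρ-set model $F$ with $\|F-\bar f\|_\infty\le\varepsilon R$ and the following properties.*

1. *It has at most $m\varepsilon^{-4}$ circuits, with irreps of dimension at most $\varepsilon^{-2}$. Each ρ-set lies in a union of $2^{O(\log^2(1/\varepsilon))}$ subspaces of dimension at most two.*
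2. *Merging nearby vectors within these subspaces gives a network $F'$ with $m\,2^{O(\log^2(1/\varepsilon))}$ neurons and $\|F'-\bar f\|_\infty\le2\varepsilon R$. If every irrep satisfies $n_\rho=d_\rho$, as for $S_n$, no merging is needed.*
3. *If the average margin of $f$ exceeds $4\varepsilon R$, then $F$ and $F'$ are perfect.*

Merging amounts to a quadrature rule on each circle. Thus two mechanisms seen empirically, permutation of a finite set and integration around a circle, suffice to approximate the bi-equivariant part of every such network. The size bound is again independent of $G$.

## 5 Group composition by lattices

### 5.1 The lattice circuit

Proposition 4.2 shows that a small rational representation is necessary. One is also sufficient. It preserves a lattice, so a network can store the binary digits of lattice coordinates and multiply them exactly.

**Proposition 5.1** (Appendix E). *Suppose rational irreps of dimensions $n_1,\dots,n_J$ have trivial common kernel. Then there is a perfect bi-equivariant network with one hidden layer of width $O(\log|G|\sum_jn_j^2)$.*

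Let $m(G)$ be the least width of a perfect bi-equivariant network with one hidden layer. Let $n(G)$ be the least dimension of a faithful rational representation.

**Theorem 5.2.** *For every nontrivial finite group,*

$$\sqrt{n(G)/20}-1\ \le\ m(G)\ \le\ O\big(n(G)^2\log|G|\big)\ \le\ O\big(n(G)^3\log(2n(G))\big).$$

*If every complex irrep is realizable over $\mathbb Q$, then $D-1\le m(G)\le O(D\log|G|)$, where $D$ is the minimum of $\sum d_\rho^2$ over families of irreps with trivial common kernel.*

*Proof.* Combine Propositions 4.2 and 5.1 with Minkowski's bound $\log|G|=O(n\log 2n)$ for finite subgroups of $\mathrm{GL}(n,\mathbb Q)$. In the last case, $\dim\mathcal M_\rho=d_\rho^2=n_\rho^2$. ∎

### 5.2 The converse is sharp

**Theorem 5.3** (Appendix F). *There are constants $c>0$ and $m_0$ such that, for all $m\ge m_0$ and $L\ge1$, some finite group $G$ has both of the following properties.*

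1. *It has a perfect bi-equivariant $(L,m)$-network.*
2. *There is a central element $g_0\ne e$ that lies in every subgroup of index less than $m^{c(L+\log m)}$.*

*Consequently, every ρ-set model on $G$ with accuracy above $1/2$ has size at least $m^{c(L+\log m)}$.*

To see the consequence, suppose each left embedding $w_l^i$ of a network is constant on the cosets of some subgroup of index below this bound. The network then has the same logits on $(x,y)$ and $(g_0x,y)$, so its accuracy is at most $1/2$. In (2), the left embedding is constant on the right cosets of the stabilizer of $b$, which has index $|\mathcal B|$.

Together, Theorems 4.1 and 5.3 show that **the worst-case cost of expressing a bi-equivariant network by ρ-set circuits is $m^{\Theta(L+\log m)}$.**

## 6 Revisiting previous explanations

**Character logits are ρ-set models.** Chughtai et al. (2023) propose logits proportional to $\chi_\rho(xyz^{-1})=\chi_\rho(x^{-1}zy^{-1})$. By Lemma 4.5, these are exact positive combinations of the circuits of Wu et al., on any ρ-set. Observing such logits is therefore compatible with a coset implementation.

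**Small networks need not yield cosets of polynomial index.** In Theorem 5.3 with $L=1$, a perfect bi-equivariant network of width $m$ exists. Yet no network whose left embeddings are concentrated on cosets of subgroups of index $m^{O(1)}$ exceeds 50% accuracy, whatever its width.

**Both the activation and the second symmetry matter.** For $G=\mathbb Z/p\mathbb Z$ with $p$ prime, Theorem 5.2 gives $m(G)\ge\sqrt{(p-1)/20}-1$, and every ρ-set circuit has $p^2$ neurons. In contrast, $O(\log p)$ ReLU neurons suffice for a perfect network that is exactly equivariant in one input (Appendix E). With quadratic activation, eight neurons give the bi-equivariant logits $\cos(2\pi(x+y-z)/p)$, since these involve four products and each product is a difference of two squares.

## 7 Discussion

**Limitations.** Theorems 4.1 and 4.6 describe logits. They do not assert that the given weights form ρ-sets, and Theorem 5.3 shows that such an assertion would be false in general. We make no claim about what training finds. Theorem 4.3, and hence the size bounds in Theorems 4.1 and 4.6, depends on the classification of finite simple groups. Section 5 does not. The exponents in Theorem 5.2 do not match in general: for $\mathbb Z/p\mathbb Z$ we obtain a lower bound of order $\sqrt p$ and an upper bound of $4p$.

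**Compact proofs.** The verifier of Wu et al. compares a trained network with an exactly bi-equivariant idealization of the same width. By Theorem 5.2, an idealization with positive margin can exist only if $n(G)\le20(m+1)^2$. Below this width, no improvement of the interpretation can make that strategy succeed.

## 8 Conclusion

For ReLU networks on finite groups, exact bi-equivariance forces small rational representations, and these force ρ-sets of quasi-polynomial size. The circuits found by Wu et al. therefore suffice to express every bi-equivariant network, on every finite group and at every depth. Their worst-case size is $m^{\Theta(L+\log m)}$.

## A Circuits span each irrep

We prove Lemma 4.5. Put $d=d_\rho$. Replacing $b$ by $\rho(x)b$ and $b'$ by $\rho(y)^{-1}b'$ in (2), as Wu et al. do, shows that the circuit has profile

$$\psi_{a,a'}(g)=-\mathop{\mathbb E}_{b,b'}b^\top\rho(g)b'\operatorname{ReLU}[a^\top b-a'^\top b'].$$

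For $s,s'\in[-1,1]$, we have $\operatorname{ReLU}[s-s']=\int_{-1}^1\mathbf 1[s>t](1-\mathbf 1[s'>t])\,dt$. Also $\mathbb E\,b=0$, because $\rho$ is nontrivial. With $v_t(a)=\mathbb E_b\,b\,\mathbf 1[a^\top b>t]$, it follows that

$$\psi_{a,a'}(g)=\int_{-1}^1v_t(a)^\top\rho(g)v_t(a')\,dt.$$

A symmetric matrix commuting with a real irrep is scalar, so $\mathbb E\,bb^\top=I/d$. Fix a unit vector $a$. Then $\int_{-1}^1v_t(a)\,dt=\mathbb E\,b(a^\top b+1)=a/d$, and Cauchy–Schwarz gives

$$\kappa:=\int_{-1}^1\|v_t(a)\|^2dt\ge\frac1{2d^2}.$$

We have $v_t(\rho(h)a)=\rho(h)v_t(a)$, and $\mathbb E_h\,\rho(h)vv^\top\rho(h)^\top=\|v\|^2I/d$ for every $v$. Therefore

$$\mathop{\mathbb E}_h\psi_{\rho(h)a,\ \rho(k^{-1}h)a}(g)=\frac\kappa d\,\chi_\rho(gk^{-1}).\tag{3}$$

Taking $k=e$ writes $\chi_\rho$ as a positive combination of circuits with equal projection vectors.

By Schur orthogonality, each $\xi\in\mathcal M_\rho$ satisfies $\xi(g)=c_\rho\,\mathbb E_k\,\xi(k)\chi_\rho(gk^{-1})$. Here $c_\rho$ is $d$, $d/2$ or $d/4$ for real, complex or quaternionic type respectively. Substituting (3) expresses $\xi$ with coefficients of absolute sum at most $d^2\|\xi\|_1/\kappa\le2d^4\|\xi\|_1$.

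If the profiles used are linearly dependent, move the coefficients along a dependency until one first vanishes, choosing the direction that does not increase their absolute sum. No coefficient changes sign. Repeating this leaves at most $\dim\mathcal M_\rho$ terms. ∎

## B Bi-equivariance forces small rational irreps

We prove Proposition 4.2.

**Parts 1 and 3.** By (1), the logit vectors span the two-sided ideal generated by $\phi$. This ideal is the sum of the $\mathcal M_\rho$ that occur. The logit vectors also lie in the span of $w_b$ and the $m$ columns of $U$, which proves part 1.

If $g$ is in the common kernel, then $g\phi=\phi$. The profile of a perfect network is maximized only at $e$, so $g=e$.

**Part 2.** Put $P=(m+1)^L$. In the rest of this appendix, all spans and dimensions are over $\mathbb Q$. Let

$$M=\operatorname{span}\{x\phi y:x,y\in G\}.$$

This is a finite-dimensional two-sided $\mathbb QG$-module.

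*Step 1: expand over paths.* On a given input, each ReLU layer acts as a sum of some of the coordinate projections $E_1,\dots,E_m$. Hence $f(\cdot\mid x,y)$ is a combination, with coefficients 0 and 1, of $w_b$ and the vectors

$$UE_{i_L}A_L\cdots A_2E_{i_1}w_l(x),\qquad UE_{i_L}A_L\cdots A_2E_{i_1}w_r(y),\qquad UE_{i_L}A_L\cdots E_{i_j}c_j.$$

Of these, $m^L$ involve $y$. The other $m^L+\dots+m+1\le P$ involve only $x$ or neither input. Apply a $\mathbb Q$-linear projection onto $M$ to all of them. We obtain subspaces $V_x,W_y\subseteq M$ with

$$x\phi y\in V_x+W_y,\qquad \dim V_x,\ \dim W_y\le P.\tag{4}$$

Let $\pi_1,\dots,\pi_J\in\mathbb QG$ be the primitive central idempotents with $\pi_j\phi\ne0$. Let $n_j$ be the dimension of the corresponding rational irrep. By part 1, $J\le P$. Call $j$ *large* if $n_j>4P$. The other indices contribute at most $4P^2$ to $\sum_jn_j$.

*Step 2: choose a few left inputs.* We claim that there is $X\subseteq G$ with $|X|\le8P$ such that $T=\operatorname{span}(X\phi)$ satisfies

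$$\dim T\pi_j>2P\quad\text{for every large }j.\tag{5}$$

Fix a large $j$. The left module generated by $\pi_j\phi$ has dimension at least $n_j$, so we can choose independent vectors $g_i\pi_j\phi$ for $1\le i\le n_j$. For each $x$, a subspace $S$ contains at most $\dim S$ of the vectors $xg_i\pi_j\phi$. Averaging over $x$ gives

$$\Pr_x[x\pi_j\phi\in S]\le\frac{\dim S}{n_j}.$$

Now draw $8P$ independent uniform elements $x$. While the span of the vectors $x\pi_j\phi$ drawn so far has dimension at most $2P$, each draw enlarges it with probability at least $1/2$. By Hoeffding's inequality, (5) fails for this $j$ with probability at most $\exp(-P)$. Since $J\exp(-P)<1$, the claim follows.

Put $W=\sum_{x\in X}V_x$. By (4), $Ty\subseteq W+W_y$. Thus

$$\dim W\le8P^2,\qquad \dim\frac{Ty}{Ty\cap W}\le P\quad\text{for all }y.\tag{6}$$

*Step 3: replace $W$ by an invariant subspace.* For subspaces $N\subseteq M$, define

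$$\delta(N)=\mathop{\mathbb E}_y\dim\frac{Ty}{Ty\cap N}+\frac{\dim N}{8P}.$$

For any subspace $S$, the intersection $S\cap(N+N')$ contains $(S\cap N)+(S\cap N')$. It follows that

$$\delta(N+N')+\delta(N\cap N')\le\delta(N)+\delta(N').$$

The function $\delta$ takes finitely many values, and this inequality shows that a sum of minimizers is a minimizer. Also $\delta(Ng)=\delta(N)$ for all $g\in G$. Summing the right translates of one minimizer therefore gives a minimizer $N$ that is a right submodule.

By (6), $\delta(N)\le\delta(W)\le2P$. Since $N$ is invariant, this gives

$$\dim\frac T{T\cap N}\le2P,\qquad\dim N\le16P^2.$$

If $N\pi_j=0$, then $T\pi_j$ is a quotient of $T/(T\cap N)$. By (5), this is impossible for large $j$. So for each large $j$, the right module $N\pi_j$ is nonzero and has dimension at least $n_j$. These modules form a direct sum inside $N$. The large indices therefore contribute at most $16P^2$, and $\sum_jn_j\le20P^2$. ∎

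## C Short orbits of lines

### C.1 Quasisimple groups

We use the classification of finite simple groups and the following facts; see Kleidman and Liebeck (1990, Chapter 5).

- If $S$ is simple of Lie type and rank $r$ over $\mathbb F_q$, then $|\operatorname{Aut}S|\le q^{O(r^2)}$. Its nontrivial complex projective representations have dimension at least $q^{cr}$ for an absolute $c>0$ (Landazuri and Seitz, 1974).
- For $k\ge9$, the quasisimple groups with quotient $A_k$ are $A_k$ and its double cover, and $|\operatorname{Out}A_k|=2$. A nontrivial complex irrep of $A_k$ has dimension at least $k-1$. By Schur's results on spin characters, a faithful complex irrep of the double cover has dimension at least $2^{\lfloor(k-2)/2\rfloor}$.

**Lemma C.1.** *There is an absolute $C_0$ with the following property. If a quasisimple group $K$ has a faithful complex irrep $V$ of dimension $d$, then $|\operatorname{Out}K|\le2^{C_0\log^2d}$, and some line of $V$ has an orbit of size at most $2^{C_0\log^2d}$.*

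*Proof.* Put $S=K/Z(K)$. Since $K$ is perfect, $\operatorname{Aut}K$ embeds in $\operatorname{Aut}S$, and so $|\operatorname{Out}K|\le|\operatorname{Out}S|$. Every orbit of lines has size at most $|S|$. As $d\ge2$, any finite list of groups $S$ can be absorbed into $C_0$.

For Lie type, $\log|\operatorname{Aut}S|=O(r^2\log q)=O(\log^2d)$. For the double cover of $A_k$, we have $\log|\operatorname{Aut}S|\le k^2=O(\log^2d)$. It remains to find a short orbit when $K=A_k$ and $k\ge9$.

The representation $V$ is a summand of the restriction of an irrep $S^\lambda$ of $S_k$, of dimension $f^\lambda\le2d$. Group the cells $(i,j)$ of the diagram $\lambda$ by the value of $i+j-1$, and let these antidiagonals have sizes $k_1,\dots,k_h$. Filling them successively, in any order within each, gives a standard tableau. Hence

$$f^\lambda\ge\prod_sk_s!\ge2^{k-h}.$$

Take a cell $(i,j)$ with $i+j-1=h$. Transposing $\lambda$ does not change the restriction to $A_k$, so assume $i\le j$. Since $k\ge ij$, we have $k-h\ge(i-1)(j-1)\ge i-1$. Therefore

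$$k-\lambda_1\le k-j=(k-h)+(i-1)\le2\log(2d).$$

By the branching rule, $S_{\lambda_1}$ fixes a nonzero vector of $S^\lambda$. Its $S_k$-orbit has at most $k^{k-\lambda_1}\le(d+1)^{2\log(2d)}$ elements and spans $S^\lambda$. Some member of this orbit has nonzero projection to $V$. That projection spans the required line. ∎

### C.2 Proof of Theorem 4.3

Take $C=7+2C_0$ and induct on $d$. The case $d=1$ is immediate. We may assume that $G\le\mathrm{GL}(V)$ is irreducible and $d\ge2$.

Suppose $G$ permutes $t\ge2$ direct summands of $V$ transitively. Apply induction to the stabilizer of one summand. This gives a line with $G$-orbit of size at most $t\,2^{C\log^2(d/t)}\le2^{C\log^2d}$.

We may therefore assume that $G$ is primitive. By Clifford's theorem, the restriction of $V$ to each normal subgroup is a multiple of one irrep. In particular, every abelian normal subgroup lies in the scalar subgroup $Z=Z(G)$.

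Let $F$ be the Fitting subgroup, and let $E=K_1\cdots K_t$ be the product of the components of $G$. The $K_i$ are quasisimple, are permuted by $G$, and commute with each other and with $F$. Moreover $C_G(FE)\le FE$ (Aschbacher, 1986, §31). So $C_G(FE)$ is abelian and normal, and hence equals $Z$.

*The action on $F$.* If $F$ had nilpotency class $c\ge3$, the term $\gamma_{c-1}(F)$ of its lower central series would be abelian, normal in $G$ and noncentral. Thus $F$ has class at most two, and $[F,F]\le Z(F)=Z$.

Each $g\in F\setminus Z$ is consequently conjugate to $\zeta g$ for a scalar $\zeta\ne1$, so it has trace zero. Coset representatives of $Z$ in $F$ are therefore linearly independent matrices, and $|F:Z|\le d^2$.

It follows that $F$ is generated by $Z$ and at most $2\log d$ further elements. Each of these has at most $d^3$ conjugates in $G$: there are at most $d^2$ cosets of $Z$ in $F$, and at most $d$ elements of a coset have a prescribed determinant. Hence

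$$|G:C_G(F)|\le2^{6\log^2d}.$$

*The action on $E$.* An irreducible constituent of $V|_E$ has the form $V_1\otimes\dots\otimes V_t$, where $V_i$ is an irrep of $K_i$ of dimension $d_i$. Since $V|_E$ is a multiple of this constituent, $K_i$ acts faithfully on $V_i$. Thus $d_i\ge2$ and $\prod_id_i\le d$. In particular, $t\le\log d$ and $\sum_i\log^2d_i\le\log^2d$.

The tensor product of the lines from Lemma C.1 has a $ZE$-orbit of size at most $2^{C_0\log^2d}$. If $t=0$, take any line.

*The index of $ZE$.* Let $G_0$ consist of the elements of $C_G(F)$ that normalize every $K_i$ and induce an inner automorphism on it. Each such element differs from an element of $E$ by an element of $C_G(FE)=Z$. So $G_0\le ZE$, and

$$|G:ZE|\le2^{6\log^2d}\,t!\prod_i|\operatorname{Out}K_i|\le2^{(7+C_0)\log^2d}.$$

The chosen line therefore has a $G$-orbit of size at most $2^{C\log^2d}$. ∎

## D The approximate converse

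We prove Theorem 4.6. The profile of $\bar f$ is $\phi(g)=\mathbb E_{x,y}f(xgy\mid x,y)$. The bias contributes a constant. Consider one neuron, with unembedding $u$ and embeddings $l,r$, and put $R_0=\|u\|_2\sqrt{\|l\|_1\|r\|_1}$. For $v\colon G\to\mathbb R$, define

$$\Phi_v(g)=\mathop{\mathbb E}_{x,y}v(xgy)\operatorname{ReLU}[l(x)+r(y)],\qquad(K_vh)(x)=\mathop{\mathbb E}_yv(xy)h(y).$$

The neuron contributes $\Phi_u=\sum_\rho\Phi_{u_\rho}$, and $\Phi_{u_\rho}\in\mathcal M_\rho$.

**A uniform bound.** Let $I_s\in L^2(\mathbb R)$ be the indicator of the interval between $0$ and $s$. Checking the four sign cases gives

$$\operatorname{ReLU}[s+t]=\operatorname{ReLU}[s]+\operatorname{ReLU}[t]-\langle I_s,I_{-t}\rangle.$$

If $v$ has mean zero, the first two terms contribute nothing to $\Phi_v$. The kernel $v(xgy)$ is a row permutation of $v(xy)$, and $\|I_s\|^2=|s|$. Cauchy–Schwarz therefore gives

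$$\|\Phi_v\|_\infty\le\|K_v\|_{\rm op}\sqrt{\|l\|_1\|r\|_1}.\tag{7}$$

**Truncation.** The operator $K_u$ is block diagonal, with block $K_{u_\rho}$ on $\mathcal M_\rho$. The operator $K_{u_\rho}^\top K_{u_\rho}$ commutes with left translations, so its nonzero eigenvalues have multiplicity at least $d_\rho$. Its trace is $\|u_\rho\|_2^2$. Hence

$$d_\rho\|K_{u_\rho}\|_{\rm op}^2\le\|u_\rho\|_2^2.$$

Let $\mathcal S$ be the set of nontrivial $\rho$ with $\|K_{u_\rho}\|_{\rm op}>\varepsilon\|u\|_2$. Then $\sum_{\rho\in\mathcal S}d_\rho\le\varepsilon^{-2}$. By (7), discarding all other nontrivial components together changes the profile by at most $\varepsilon R_0$. For $\rho\in\mathcal S$, (7) also gives $\|\Phi_{u_\rho}\|_\infty\le R_0$.

Apply Lemma 4.5 to these components, using the ρ-sets of Corollary 4.4. This gives at most $\varepsilon^{-4}$ circuits, with coefficients of absolute sum at most $2\varepsilon^{-8}R_0$. Summing over neurons and keeping all constants defines $F$ and proves part 1.

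**Merging.** Put $\eta=\varepsilon^9/12$. Within each subspace of dimension at most two, partition the vectors of the ρ-set into $O(1/\eta)$ classes of diameter at most $\eta$. Replace each vector by a representative of its class. Each term of (2) changes by at most $6\eta$, so

$$\|F-F'\|_\infty\le6\eta\cdot2\varepsilon^{-8}R=\varepsilon R.$$

Combining identical neurons gives the size bound in part 2. If $n_\rho=d_\rho$, Corollary 4.4 already gives this bound for $F$.

**Accuracy.** For $g\ne e$, the difference $\phi(e)-\phi(g)=\mathbb E_{x,y}[f(xy\mid x,y)-f(xgy\mid x,y)]$ is at least the average margin of $f$. Changing each logit by at most $2\varepsilon R$ reduces a margin by at most $4\varepsilon R$. This proves part 3. ∎

## E Lattice circuits in detail

**Lemma E.1.** *Let $c\colon G\to\mathbb Z$ satisfy $|c|\le K$, where $K\ge2$, and let $c'\colon G\to\mathbb R$. Then $c(x)c'(y)$ is a linear combination of $O(\log K)$ first-layer neurons. The same holds with the inputs exchanged.*

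*Proof.* In two's complement notation, $c$ is a linear combination of $O(\log K)$ functions $\beta\colon G\to\{0,1\}$. With $T=\max|c'|$, each satisfies

$$\beta(x)c'(y)=\operatorname{ReLU}[T(2\beta(x)-1)+c'(y)]-T\operatorname{ReLU}[\beta(x)].\qquad∎$$

*Proof of Proposition 5.1.* Consider one rational irrep $V$, of dimension $n\le|G|$. Choose an invariant rational inner product and an invariant lattice $\Lambda$. The dual lattice $\Lambda^*\subset V$ is also invariant, and the two covolumes multiply to 1. Minkowski's theorem gives nonzero $v\in\Lambda$ and $v^*\in\Lambda^*$ with $\|v\|\|v^*\|\le n$.

By irreducibility, the orbits of $v$ and $v^*$ contain bases $(v_i)$ and $(v_i^*)$ of $V$. Choose $a=\sum_it_iv_i$, with $t_i\in\{1,\dots,|G|\}$, whose stabilizer is the kernel of $V$. This is possible because each of the fewer than $|G|$ elements outside the kernel fixes at most a $1/|G|$ fraction of the choices.

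The numbers $c_i(x)=\langle v_i^*,xa\rangle$ are integers of absolute value at most $n^2|G|\le|G|^3$. Let $(\theta_i)$ be the basis dual to $(v_i^*)$. The profile $\phi(g)=\langle a,ga\rangle$ satisfies

$$\phi(x^{-1}zy^{-1})=\langle xa,zy^{-1}a\rangle=\sum_{i,j}\langle\theta_i,z\theta_j\rangle\,c_i(x)c_j(y^{-1}).$$

By Lemma E.1, this takes $O(n^2\log|G|)$ neurons. The profile is maximized precisely on the kernel of $V$. Summing over the given irreps yields a profile maximized only at $e$. ∎

**Equivariance in one input.** For $G=\mathbb Z/p\mathbb Z$, put $\omega=\exp(2\pi i/p)$, and let $\gamma(y)$ be a Gaussian integer nearest to $p\omega^y$. Its argument differs from that of $\omega^y$ by at most $\arcsin(1/(\sqrt2p))<\pi/p$. So

$$f(z\mid x,y)=\operatorname{Re}\big(\omega^{x-z}\gamma(y)\big)$$

is perfect, and it satisfies $f(g+z\mid g+x,y)=f(z\mid x,y)$. Four applications of Lemma E.1 realize it with $O(\log p)$ neurons.

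## F Proof of sharpness

### F.1 Clifford groups force the term $\log m$

Let $\mathbb R^{4^k}$ have a basis $\mathbf e_w$ indexed by $w=(u,v)\in\mathbb F_2^k\times\mathbb F_2^k$. For $k\times k$ matrices $M,N$ over $\mathbb F_2$, define

$$D_M\mathbf e_{u,v}=(-1)^{u^\top Mv}\mathbf e_{u,v},\qquad T_N\mathbf e_{u,v}=\mathbf e_{u,v+Nu},\qquad \mathsf F\mathbf e_w=2^{-k}\sum_{w'}(-1)^{w\cdot w'}\mathbf e_{w'}.$$

These are rational orthogonal involutions. Let $G_k$ be the group they generate.

Put $X_\ell\mathbf e_w=\mathbf e_{w+\ell}$ and $Z_\ell\mathbf e_w=(-1)^{\ell\cdot w}\mathbf e_w$. Each generator of $G_k$ normalizes the Pauli group $\{\pm X_\ell Z_{\ell'}\}$, and $\mathsf FZ_\ell\mathsf F=X_\ell$. The Pauli group has order $2^{4k+1}$, is generated by $4k$ elements, and spans all matrices. An element of $G_k$ is thus determined up to sign by its conjugation action on those generators. So $G_k$ is finite, with $\log|G_k|=O(k^2)$. Proposition 5.1 gives

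$$m(G_k)=O(16^kk^2).\tag{8}$$

**Lemma F.1.** *Let $\mathcal C$ be a linear space of symmetric matrices over $\mathbb F_2$ whose diagonals form a space of dimension $r$. Then some member of $\mathcal C$ has rank at least $r$.*

*Proof.* Assume $r\ge1$. Choose $r$ coordinates and $C_1,\dots,C_r\in\mathcal C$ whose diagonals restrict to the standard basis on these coordinates. The corresponding principal submatrix of $\sum_it_iC_i$ is symmetric, with diagonal $t_1,\dots,t_r$.

In its determinant, the terms for a permutation and its inverse cancel unless the two coincide. The identity contributes $t_1\cdots t_r$. Every other surviving term has the square of a linear form as a factor. In characteristic two, each of its monomials therefore contains a square, and so, having degree $r$, omits a variable. Such monomials sum to zero over $\mathbb F_2^r$. The determinant thus sums to 1 over $\mathbb F_2^r$ and is nonzero somewhere. ∎

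**Proposition F.2.** *Every subgroup $H\le G_k$ of index less than $2^{k^2/4}$ contains $-I$ in its commutator subgroup.*

*Proof.* The maps $M\mapsto D_M$ and $N\mapsto T_N$ are injective homomorphisms from the additive group of matrices. So

$$\mathcal A=\{M:D_M\in H\},\qquad\mathcal N=\{N:T_N\in H\}$$

are subspaces of codimension less than $k^2/4$.

Let $\mathcal R$ be the space of matrices $Q$ for which $H$ contains the diagonal operator $\mathbf e_{u,v}\mapsto(-1)^{u^\top Qu}\mathbf e_{u,v}$. It contains all symmetric matrices with zero diagonal. It also contains $MN$ for all $M\in\mathcal A$ and $N\in\mathcal N$, because

$$(T_ND_M)^2\mathbf e_{u,v}=(-1)^{u^\top MNu}\mathbf e_{u,v}.$$

Let $\mathcal C$ be the annihilator of $\mathcal R$ under the pairing $\operatorname{tr}(CQ)$. Every $C\in\mathcal C$ is symmetric. The bilinear form $(M,N)\mapsto\operatorname{tr}(CMN)$ has rank $k\operatorname{rank}C$ and vanishes on $\mathcal A\times\mathcal N$. Hence

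$$k\operatorname{rank}C\le\operatorname{codim}\mathcal A+\operatorname{codim}\mathcal N<k^2/2.$$

By Lemma F.1, the diagonals of $\mathcal C$ form a space of dimension less than $k/2$. Its orthogonal complement $\Lambda_1\subseteq\mathbb F_2^k$ has dimension greater than $k/2$. For $\ell\in\Lambda_1$, the matrix $\operatorname{diag}(\ell)$ is annihilated by $\mathcal C$, so it lies in $\mathcal R$. Since $u^\top\operatorname{diag}(\ell)u=\ell\cdot u$, this says that $Z_{(\ell,0)}\in H$.

Apply the same argument to $\mathsf FH\mathsf F$, which has the same index. We obtain a space $\Lambda_2$ of dimension greater than $k/2$ with $X_{(\ell',0)}\in H$ for all $\ell'\in\Lambda_2$. The dimensions force $\ell\cdot\ell'=1$ for some $\ell\in\Lambda_1$ and $\ell'\in\Lambda_2$. The commutator of $Z_{(\ell,0)}$ and $X_{(\ell',0)}$ is then $-I$. ∎

Such a subgroup cannot stabilize a complex line, since its commutators would act trivially on that line. Thus the exponent $\log^2d$ in Theorem 4.3 is also optimal up to a constant factor.

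### F.2 Cyclic groups force the term $L$

**Proposition F.3.** *If $\beta\ge2$ is an integer and $p\le\beta^L$ is prime, then $\mathbb Z/p\mathbb Z$ has a perfect bi-equivariant $(L,4\beta)$-network.*

*Proof.* Represent $x$ in $\{0,\dots,p-1\}$. With $\omega=\exp(2\pi i/p)$, put

$$x_j=x\bmod\beta^{L-j},\qquad\zeta_j=\omega^{y+x-x_j}.$$

We show that $x_j$, $\operatorname{Re}\zeta_j$ and $\operatorname{Im}\zeta_j$ can be made affine functions of layer $j$, for $1\le j\le L$. To start, $x_0=x$ and $\zeta_0=\omega^y$, so any affine function of the three quantities at $j=0$ is a valid first-layer preactivation.

Given the quantities at step $j<L$, put $D=\beta^{L-j-1}$ and $s_t=2(x_j-tD)+1$ for $0\le t<\beta$. Use the $4\beta$ neurons

$$\operatorname{ReLU}[s_t+\xi],\qquad\xi\in\{0,\ 1,\ \operatorname{Re}\zeta_j,\ \operatorname{Im}\zeta_j\}.$$

Since $s_t$ is an odd integer and $|\xi|\le1$,

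$$\operatorname{ReLU}[s_t+\xi]-\operatorname{ReLU}[s_t]=\xi\,\mathbf 1[x_j\ge tD].$$

Successive differences in $t$ give $\delta_t=\mathbf 1[\lfloor x_j/D\rfloor=t]$ and $\zeta_j\delta_t$. Also $\operatorname{ReLU}[s_0]=2x_j+1$. Thus

$$x_{j+1}=x_j-D\sum_tt\,\delta_t,\qquad\zeta_{j+1}=\sum_t\omega^{tD}\zeta_j\delta_t$$

are affine in the new layer. Finally $\zeta_L=\omega^{x+y}$, and we output $\operatorname{Re}(\omega^{-z}\zeta_L)=\cos(2\pi(x+y-z)/p)$. ∎

### F.3 Proof of Theorem 5.3

Let $m$ be sufficiently large.

If $L\le\log m$, take $G=G_k$ with $k=\lfloor(\log m)/5\rfloor$, and take $g_0=-I$. By (8), there is a perfect bi-equivariant $(1,m)$-network. Its activations are nonnegative, so it can be padded to depth $L$ with identity layers. Proposition F.2 gives the index bound $2^{k^2/4}=m^{\Omega(\log m)}$.

If $L>\log m$, put $\beta=\lfloor m/4\rfloor$. By Bertrand's postulate there is a prime $p$ with $\beta^L/2<p\le\beta^L$. Take $G=\mathbb Z/p\mathbb Z$ and let $g_0$ be a generator. Proposition F.3 supplies the network. The only proper subgroup has index $p\ge m^{L/2}$.

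In both cases the index bound is $m^{\Omega(L+\log m)}$. ∎
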